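# ON THE RECOVERY OF A FUNCTIONAL DISTRIBUTION FROM ITS BAND DEPTH ORDERING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods based on the band depth usually keep only the center-outward ordering of the curves. We ask whether this ordering of all continuous functions determines the underlying distribution. For bands formed by two curves it does, among all distributions, whenever the depth is positive everywhere and one marginal is continuous. The corresponding statement is false in every finite dimension. For bands formed by more curves, we obtain the same conclusion under a tail condition, among distributions satisfying a positivity condition, and also within a class of twice differentiable processes with full support. The depth values determine the distribution under weaker assumptions. We then consider a family of depths interpolating between the band depth and its generalized version. Both endpoints can fail to determine the distribution, but the ordering of every intermediate depth determines every distribution with continuous marginals. This gives a two-sample test that uses only depth ranks, has a distribution-free bound on its level, and is consistent against all alternatives with continuous marginals.

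KEY WORDS: Band Depth; Characterization of Distributions; Functional Data; Rank Test for Functions.

## 1. INTRODUCTION

A statistical depth orders observations from the center outward. For samples of curves, this ordering gives medians, trimmed means, rank tests and boxplots (Fraiman and Muniz, 2001; Sun and Genton, 2011). A basic question is how much of the distribution survives the reduction to ranks.

López-Pintado and Romo (2006, 2009) introduced the band depth $S_J$, which measures how often a function lies inside the band formed by at most $J$ random curves. Their generalized band depth $GS_J$ averages the proportion of time spent inside the band. In their analysis of growth curves, a rank test based on $S_3$ separated boys from girls and the test based on $GS_2$ did not. They attributed this to the sensitivity of $S_3$ to shape. One half of the explanation is clear, because $GS_J$ depends only on the one-dimensional marginals. The other half requires knowing which features of a process $S_J$ retains.

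Whether the *values* of a depth determine the distribution is known as the characterization problem. The zonoid depth determines integrable distributions in $\mathbb R^d$ (Koshevoy and Mosler, 1997). The halfspace depth determines empirical distributions (Struyf and Rousseeuw, 1999), but not all distributions (Nagy, 2021). Wynne and Nagy (2021) described characterization as a major open problem for functional depths. They solved it for a class of $h$-depths by identifying these with kernel mean embeddings, which are linear in the distribution. The band depth is nonlinear, and it is known to suffer from degeneracy and from failures of uniform consistency (Chakraborty and Chaudhuri, 2014; Gijbels and Nagy, 2015; see also Kuelbs and Zinn, 2013). We know of no earlier characterization theorem for it.

The main goal of this paper is to prove a stronger property: under conditions that include the usual stationary Gaussian models, *two different distributions must rank some pair of curves in opposite orders*. For $J=2$ it suffices that both depths be positive everywhere and that one marginal be continuous. For $J\ge3$ we need additional conditions on the tails or on the smoothness of the paths. This contrasts with multivariate depth, where many distributions typically share one ordering. The difference is that a rapidly oscillating function can imitate a whole region of the plane.

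The paper is organized as follows. Section 2 contains the definitions and the oscillation lemma. Section 3 presents the results for the band depth. Section 4 introduces an exponential band depth for which continuous marginals are enough, and section 5 applies it to the two-sample problem. Section 6 gives the conclusions. The proofs are in the Appendix.

## 2. BANDS AND DEPTH ORDERINGS

Let $I=[0,1]$. Distributions are Borel probability measures on $C(I)$ with the supremum norm. Inequalities between functions are required to hold at every point, and constants are identified with constant functions. The graph of $x$ is $G(x)$. For continuous $l\le u$, the corresponding *band* is
$$[l,u]=\{(t,y):t\in I,\ l(t)\le y\le u(t)\}.$$
A generic band is written $B=[L,U]$, and $\mathcal O$ is the set of bands with $L<U$.

Fix $J\ge2$ and put $g(s)=\sum_{j=2}^Js^j$. For independent curves $X_1,X_2,\dots$ with distribution $R$, define
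$$M_R=\sum_{j=2}^J\operatorname{Law}\Big(\big[\min_{i\le j}X_i,\ \max_{i\le j}X_i\big]\Big),\qquad T_R(K)=M_R\{B:K\subset B\}.$$
Thus $T_R$ is the inclusion functional of random set theory (Molchanov, 2017), and the band depth is
$$S_J(x,R)=T_R(G(x)).$$

**Definition 1.** Two distributions $P$ and $Q$ are *concordant* for a depth $D$ if there are no $x,y\in C(I)$ such that
$$D(x,P)<D(y,P)\quad\text{and}\quad D(x,Q)>D(y,Q).$$

Distributions inducing the same ordering are concordant. Call a set *admissible* if it is the union of a band and finitely many points of $I\times\mathbb R$. Graphs are admissible, and the next result shows that they give access to all admissible sets.

**Lemma 1.** Let $P$ and $Q$ be any distributions, and let $\Gamma\subset\mathbb R^2$ be the closure of $\{(S_J(x,P),S_J(x,Q)):x\in C(I)\}$. Then:

*(i)* $(T_P(K),T_Q(K))\in\Gamma$ for every admissible $K$.

*(ii)* If $S_J(\cdot,Q)=\alpha S_J(\cdot,P)$ with $\alpha>0$, then $M_Q=\alpha M_P$ on $\mathcal O$.

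Three difficulties remain. Bands that collapse at some instant may contribute nothing to the depth. Bands formed by different numbers of curves are mixed in $M_R$. Finally, an ordering specifies the depth only up to an unknown monotone transformation.

## 3. CHARACTERIZATION BY THE BAND DEPTH

Two classes of distributions will be used for $J\ge3$. In the first, a curve that is extreme at one instant has a non-negligible chance of being extreme throughout.

**Definition 2.** $P$ is *tail coherent* if there are $t_0\in I$ and $\kappa>0$ such that $X(t_0)$ has a continuous distribution, unbounded on both sides, and for every $c>0$,
$$\liminf_{a\to-\infty}P(X\le-c\mid X(t_0)\le a)\ge\kappa,\qquad\liminf_{b\to\infty}P(X\ge c\mid X(t_0)\ge b)\ge\kappa.$$

**Proposition 1.** The following distributions are tail coherent:

*(i)* Gaussian distributions with $\operatorname{Cov}(X(t),X(t_0))>0$ for some $t_0$ and all $t$.

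*(ii)* Distributions of $m+\rho Y$, where $m\in C(I)$, $Y$ is centered Gaussian with $\Pr(Y>0)>0$, and $\rho>0$ is independent of $Y$ with $\Pr(\rho>r)\sim Cr^{-\nu}$, $C,\nu>0$.

*(iii)* Finite mixtures of tail coherent distributions with a common $t_0$.

Moreover, tail coherent distributions are dense in total variation among those with a continuous marginal.

This class allows arbitrarily rough paths. It includes Student processes as in *(ii)* and all the simulation models with continuous paths in López-Pintado and Romo (2006). The second class has no tail restriction.

**Definition 3.** $P$ is *smooth* if its paths are continuously differentiable, the variables $X(t)$ have densities bounded by a common constant, and $(X(t),X'(t))$ has a density for almost every $t$.

Our main result is the following.

**Theorem 1.** Let $P$ and $Q$ be concordant for $S_J$. Then $P=Q$ in each of these cases:

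*(i)* $J=2$, both depths are positive on all of $C(I)$, and some marginal of $P$ is continuous.

*(ii)* $J\ge3$, $P$ is tail coherent, and $S_{J-1}(\cdot,Q)$ is positive on all of $C(I)$.

*(iii)* $J\ge3$, and both distributions are smooth, have full support in $C(I)$, and have $C^2$ paths with $E\|X''\|_\infty^2<\infty$.

The positivity assumptions hold as soon as $\{X\ge c\}$ and $\{X\le-c\}$ have positive probability for every $c$, and in particular under full support. Case *(iii)* includes all stationary Gaussian processes with $C^2$ paths and a nonzero spectral density, whatever the sign of the covariance.

An everywhere positive band depth has infimum zero, so its ordering has no least element. A depth with the same ordering therefore cannot vanish anywhere. This removes the assumption on $Q$ in *(i)*.

**Corollary 1.** If $S_2(\cdot,P)$ is positive everywhere and $P$ has a continuous marginal, then no other distribution on $C(I)$ induces the same $S_2$ ordering.

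Less is needed when the depth values are known.

**Theorem 2.** Suppose that $S_J(\cdot,P)=S_J(\cdot,Q)$. Then $P=Q$ in each of these cases:

*(i)* $J=2$, $P(X<y)P(X>y)>0$ for $P$-almost every $y$, and $Q$ is arbitrary.

*(ii)* $J\ge2$, $P$ is tail coherent, and $Q$ is arbitrary.

*(iii)* $J\ge3$, and $P$ and $Q$ are smooth.

Case *(iii)* has no support or moment assumption. It covers, for instance, nonconstant random trigonometric polynomials whose coefficients have a bounded density with compact support.

### 3.1 Limits of the Characterization

Theorem 1 *(i)* fails for the finite-dimensional band depth in every $\mathbb R^d$. Let $P$ be standard normal and put $a_k=2\Phi(x_k)-1$, where $\Phi$ is the normal distribution function. Let $Q$ have independent coordinates with distribution functions $\big(1+a_k\sqrt{2-a_k^2}\big)/2$. Then
$$S_2(x,P)=\prod_{k=1}^d\frac{1-a_k^2}{2},\qquad S_2(x,Q)=\prod_{k=1}^d\frac{(1-a_k^2)^2}{2}=2^dS_2(x,P)^2.$$
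Both depths are positive and their orderings coincide.

For functions, some nondegeneracy is necessary (compare Chakraborty and Chaudhuri, 2014, Theorem 3.2). Take $j$ Brownian motions started at zero and any $x\in C(I)$. At time $1/n$ they all lie strictly on one side of $x$ with probability at least $2^{1-j}$. By Blumenthal's zero-one law, this happens for infinitely many $n$ almost surely. Hence $S_J\equiv0$, whatever the variance.

## 4. AN EXPONENTIAL BAND DEPTH

The generalized band depth avoids degeneracy, but it loses all dependence between different instants. This loss comes from its linearity in the time spent inside the band. Let $\lambda$ be Lebesgue measure on $I$.

**Definition 4.** For $0<\theta<\infty$, let $\varphi(r)=(e^{\theta r}-1)/(e^\theta-1)$. The *exponential band depth* is
$$ES_J(x,R)=\int\varphi\big(\lambda\{t:(t,x(t))\in B\}\big)\,dM_R(B).$$
Its sample version $ES_{n,J}$ replaces the term of order $j$ by the average over all subsets of $j$ observations.

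This depth tends to $GS_J$ as $\theta\to0$ and to $S_J$ as $\theta\to\infty$. Expanding $\varphi$ represents it as a mixture of integrated depths of all orders, of the type studied by Nagy, Gijbels and Hlubinka (2017). Other relaxations of band inclusion were proposed by Whitaker, Mirzargar and Kirby (2013) and Gijbels and Nagy (2015).

**Theorem 3.** Let $J\ge2$ and $0<\theta<\infty$. Suppose that all one-dimensional marginals of $P$ are continuous and that $Q$ is not a point mass. If $P$ and $Q$ are concordant for $ES_J$, then $P=Q$.

The sample depth converges at the parametric rate on the whole space.

**Proposition 2.** For every $P$ and $n\ge J$,
$$E^*\sup_{x\in C(I)}|ES_{n,J}(x)-ES_J(x,P)|\le C_J\sqrt{(1+\theta)/n},$$
where $E^*$ is outer expectation and $C_J$ depends only on $J$. If $P$ has continuous marginals, then $ES_J(\cdot,P)$ is continuous and is positive at $P$-almost every curve.

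## 5. A CONSISTENT RANK TEST FOR FUNCTIONS

Kernel methods provide tests consistent against all alternatives (see Wynne and Nagy, 2021). Theorem 3 shows that, for continuous marginals, depth ranks suffice.

Fix a dense sequence $z_1,z_2,\dots$ in $C(I)$. Take independent samples from $P$ and $Q$, and divide each into $k$ blocks of $m\ge J$ curves. Each block ranks $z_1,\dots,z_r$ by its own sample depth $ES_{m,J}$. Reject $H_0:P=Q$ if some pair of reference curves is ordered strictly one way by all blocks of the first sample and strictly the other way by all blocks of the second.

**Theorem 4.**

*(i)* If $P=Q$, the rejection probability is at most $r^24^{-k}$.

*(ii)* If $P\ne Q$ have continuous marginals, the rejection probability tends to one as $r\to\infty$ and $k/m\to0$.

For example, $r=k\to\infty$ with $k/m\to0$ makes both error probabilities vanish. We make no claim about the efficiency of this test.

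## 6. CONCLUSIONS

Under the conditions of Theorem 1, the band depth ordering retains the whole distribution of a random curve, including every feature of its shape. The exponential band depth has this property for all processes with continuous marginals.

Two restrictions should be kept in mind. The characterizations use the population ordering of all continuous functions, and not only of the observed ones. Also, for $J\ge3$ we have not decided whether positivity of $S_J$ and a continuous marginal suffice, as they do for $J=2$.

## APPENDIX: PROOFS

The sets $\{X\le v\}$, $v\in C(I)$, form a $\pi$-system. They generate the Borel $\sigma$-field, because $x(t)=\inf\{v(t):v\in\mathcal D,\ x\le v\}$ for any countable dense set $\mathcal D\subset C(I)$. Their probabilities therefore determine a distribution. The same holds for the sets $\{X\ge v\}$.

**Proof of Lemma 1:** *(i)* For $K=[l,u]$, put $x_n(t)=l(t)+(u(t)-l(t))\sin^2(n\pi t)$. If $K\subset B$, then $G(x_n)\subset B$ for all $n$. Otherwise $u>U$ or $l<L$ on some interval, and $x_n$ leaves $B$ for all large $n$. By dominated convergence, $S_J(x_n,R)\to T_R(K)$ for every $R$.

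Now add finitely many points outside $[l,u]$. For each point $(t_i,y_i)$ above the band, replace $u$ by $\max\{u,\,y_i-\varepsilon-n|t-t_i|\}$. Treat the points below symmetrically. As $n\to\infty$, the events that $B$ contains the resulting band increase. Their limit lies between $\{K\subset B\}$ and $\{K_\varepsilon\subset B\}$, where $K_\varepsilon$ is obtained by moving the added points a distance $\varepsilon$ toward $[l,u]$. As $\varepsilon\downarrow0$, the latter events decrease to $\{K\subset B\}$. The result follows because $\Gamma$ is closed.

*(ii)* By *(i)*, $T_Q=\alpha T_P$ on bands. Fix $x$ and let $V_x=\{B:G(x)\subset B\}$. The events $\{[l,u]\subset B\}$, with $l\le x\le u$, form a $\pi$-system containing $V_x$. They generate its Borel $\sigma$-field, since on $V_x$
$$U(t)=\sup\{v(t):v\in\mathcal D,\ [x,\max(x,v)]\subset B\},$$
and similarly for $L$. Thus $M_Q=\alpha M_P$ on $V_x$. The sets $V_x$, $x\in\mathcal D$, cover $\mathcal O$. ∎

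**Proof of Proposition 1:** By symmetry we consider only lower tails.

In *(i)*, Gaussian regression gives $X=Y+X(t_0)e$, where $e>0$ is continuous and $Y$ is independent of $X(t_0)$. Hence $\kappa=1$ works.

In *(ii)*, conditioning on $Y$ gives $P(X(t_0)\le a)=O(|a|^{-\nu})$. Choose $\varepsilon>0$ with $\Pr(Y\le-\varepsilon)>0$. For $a\le-\|m\|_\infty$, the event $\{Y\le-\varepsilon,\ \rho\ge2|a|/\varepsilon\}$ implies $X\le a$, and its probability is of exact order $|a|^{-\nu}$.

In *(iii)*, the conditional probabilities are weighted averages of those of the components.

Finally, let $X(t_0)$ have a continuous distribution under $P$. Let $\xi$ be a constant curve whose level follows the equal mixture of this distribution and a normal one. Then $(1-\varepsilon)P+\varepsilon\operatorname{Law}(\xi)$ is tail coherent with $\kappa=\varepsilon/2$. ∎

The next lemma isolates the contribution of three curves by looking at bands that are very thin at one instant.

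**Lemma 2.** Let $J\ge3$, and let $P$ and $Q$ be smooth. If $M_Q=\alpha M_P$ on $\mathcal O$ for some $\alpha>0$, then $P=Q$.

**Proof:** Let $D$ bound the marginal densities of $P$. Suppose that three curves with derivatives bounded by $k$ meet at one point. Then at one of the times $i/n$, $0\le i<n$, their values are within $2k/n$ of each other. For independent curves this has probability at most $n(4kD/n)^2\to0$. Hence the band of three independent curves belongs to $\mathcal O$ almost surely.

Choose $t_0\in(0,1)$ such that $(X(t_0),X'(t_0))$ has a density under both distributions. For Borel $A\subset C(I)$, let $f_A\le D$ be the density of the measure $P(X\in A,\ X(t_0)\in\cdot)$, and put $f=f_{C(I)}$. Let $d$ run through the dyadic intervals of length $\varepsilon=2^{-n}$. If $H$ is a dyadic interval or $\mathbb R$, the $L^1$ convergence of dyadic averages gives
$$\varepsilon^{-2}\sum_{d\subset H}\prod_{i=1}^3P(X\in A_i,\ X(t_0)\in d)\longrightarrow\int_Hf_{A_1}f_{A_2}f_{A_3}.\tag{1}$$

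We claim that, with probability $o(\varepsilon^2)$ only, three independent curves have their values at $t_0$ in a common $d$ and have a $C^1$ maximum. For integers $m\ge1$ and large $k$, put
$$E_i=\{x\in C^1(I):\ i/m<x'(t)<(i+1)/m\ \text{ for }|t-t_0|\le1/k\},\qquad i\in\mathbb Z.$$
Call three indices *separated* if they differ pairwise by at least two. Take curves from three sets $E_i$ with separated indices, with values at $t_0$ in a common $d$ of length $\varepsilon<1/(mk)$. The curve with the largest slope is strictly highest at $t_0+1/k$, and the one with the smallest slope is strictly highest at $t_0-1/k$. If their maximum were $C^1$, its derivative would at each time equal that of a curve attaining the maximum. This derivative would then pass continuously between separated intervals while staying in their union, which is impossible.

By (1) and Fatou's lemma, the probability of a common $d$ and a maximum that is not $C^1$, divided by $\varepsilon^2$, has lower limit at least
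$$\int\sum_{i_1,i_2,i_3\text{ separated}}f_{E_{i_1}}f_{E_{i_2}}f_{E_{i_3}}.$$
Let $k\to\infty$ and then $m\to\infty$. The conditional distribution of $X'(t_0)$ given $X(t_0)$ has a density, so this expression tends to $\int f^3$. By (1), this is also the normalized limit without any restriction on the maximum. The claim follows.

For $v\in C(I)$ we deduce
$$\varepsilon^{-2}\sum_{d\subset H}M_P\{B\in\mathcal O:\ U\notin C^1(I),\ U\le v,\ L(t_0),U(t_0)\in d\}\longrightarrow\int_Hf_{\{X\le v\}}^3.\tag{2}$$
Indeed, the term $j=2$ is zero, because the maximum of two curves that never meet is one of them. The term $j=3$ gives the limit, by (1) and the claim. Each term with $j\ge4$ is at most $\varepsilon^{-2}(D\varepsilon)^{j-1}\to0$.

Formula (2) also holds for $Q$. Thus the density $f_{\{X\le v\}}$ for $Q$ is $\alpha^{1/3}$ times that for $P$, and $Q(X\le v)=\alpha^{1/3}P(X\le v)$. Letting $v$ increase to infinity through constants gives $\alpha=1$. ∎

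**Proof of Theorem 1:** Concordance passes to the closure: if $(s,s'),(r,r')\in\Gamma$ and $s<r$, then $s'\le r'$. Put $s_R=\sup_xS_J(x,R)$ and
$$\psi(s)=\inf\{r':(r,r')\in\Gamma,\ r>s\},\qquad0<s<s_P.$$
This function is nondecreasing and right-continuous. By Lemma 1, every admissible $K$ satisfies
$$T_P(K)>s\ \Rightarrow\ T_Q(K)\ge\psi(s),\qquad T_P(K)\le s\ \Rightarrow\ T_Q(K)\le\psi(s).\tag{3}$$

*Cases (i) and (ii).* Let $t_0$ be the instant given by the hypothesis. We force one curve far below the others and read the distribution from the upper boundary of the band.

*Step 1: factorization.* In both cases, $P(X\le-c)>0$ and $P(X\ge c)>0$ for all $c$. In *(ii)* this follows from Definition 2. In *(i)*, a band outside $\mathcal O$ contains at most one constant function. Hence, for $R=P,Q$ and all but countably many constants $c$,
$$0<S_2(c,R)\le2R(X\le c)R(X\ge c).$$
So in *(i)* the assertion holds for $Q$ too.

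Let $W_R$ be the maximum of $N-1$ independent curves from $R$, where $N$ is independent of them and $\Pr(N=j)=j/g'(1)$, $2\le j\le J$. Define
$$h_R(u,b)=\Pr(W_R\ge u,\ W_R(t_0)\ge b),\qquad r_R(c,a)=g'(1)R(X\le-c,\ X(t_0)\le a).$$
The functions $r_P$, $h_P$ and $h_Q$ are positive. For $h_Q$ in *(ii)*, this follows from the positivity of $S_{J-1}(\cdot,Q)$ at large constants. Since $X(t_0)$ is continuous and unbounded on both sides under $P$, the range of $h_P$ is $(0,1)$.

For $a\le-c<\min(b,\min_Iu)$, let
$$K(c,a;u,b)=[-c,u]\cup\{(t_0,a),(t_0,b)\}.$$
We have
$$\big|T_R(K(c,a;u,b))-r_R(c,a)h_R(u,b)\big|\le J^4R(X(t_0)\le a)\,R(\min\nolimits_IX\le-c).\tag{4}$$
To see this, take $j$ curves and exclude the event that one has $X(t_0)\le a$ and another has $\min_IX\le-c$. That event has probability at most $j(j-1)R(X(t_0)\le a)R(\min_IX\le-c)$. Outside it, the indicator that their band contains $K(c,a;u,b)$ equals
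$$\sum_{i=1}^j\mathbf 1\{X_i\le-c,\ X_i(t_0)\le a\}\ \mathbf 1\Big\{\max_{k\ne i}X_k\ge u,\ \max_{k\ne i}X_k(t_0)\ge b\Big\}.$$
On it, the two quantities differ by at most $j$. Taking expectations and summing over $j$ gives (4).

For $J=2$ the left side of (4) is zero, because two curves whose band contains $[-c,u]$ never meet.

*Step 2: concordance transfers the tail condition to $Q$.* Consider case *(ii)*. Write $p=P(X(t_0)\le a)$ and $q=Q(X(t_0)\le a)$, both of which are positive. For each $c>0$, choose $a_c\le-c$ such that $P(X\le-c,\ X(t_0)\le a)\ge\kappa p/2$ for $a\le a_c$. The term $j=2$ gives
$$T_P(K(c,a;0,0))\ge\kappa P(X\ge0)\,p.$$
Fix a constant $\beta>0$ with $g''(1)P(X(t_0)\ge\beta)<\kappa P(X\ge0)$, and let $K'=G(\beta)\cup\{(t_0,a)\}$. A band containing $K'$ requires two different curves with $X(t_0)\le a$ and $X(t_0)\ge\beta$. Therefore
$$T_P(K')\le g''(1)P(X(t_0)\ge\beta)\,p<T_P(K(c,a;0,0)).$$
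Let $\kappa'>0$ be the probability that the band of $J-1$ curves from $Q$ contains $G(\beta)$. It depends on neither $c$ nor $a$. Concordance gives
$$T_Q(K(c,a;0,0))\ge T_Q(K')\ge\kappa'q.$$
By (4), there is $c_0$ such that, for $c\ge c_0$ and $a\le a_c$,
$$r_P(c,a)\ge\kappa p/2,\qquad r_Q(c,a)\ge\kappa'q/2.\tag{5}$$
In case *(i)*, simply put $c_0=1$ and $a_c=-c$.

*Step 3: a power relation.* For small $s>0$, let $c(s)$ be the largest integer $c\in[c_0,1/s]$ with $r_P(c,a_c)\ge s$. Then $c(s)\to\infty$ as $s\to0$. By continuity of the marginal, choose $a(s)\le a_{c(s)}$ with $r_P(c(s),a(s))=s$. Put
$$\rho(s)=r_Q(c(s),a(s))>0,\qquad K_s(u,b)=K(c(s),a(s);u,b).$$
By (4) and (5), or by the exact factorization when $J=2$, for every fixed $(u,b)$,
$$\frac{T_P(K_s(u,b))}{s}\to h_P(u,b),\qquad\frac{T_Q(K_s(u,b))}{\rho(s)}\to h_Q(u,b).\tag{6}$$
In particular, $h_P(u,b)<h_P(u',b')$ implies $h_Q(u,b)\le h_Q(u',b')$.

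For each $\tau\in(0,1)$, choose a pair $(u,b)$ with $h_P(u,b)=\tau$ and put $\chi(\tau)=h_Q(u,b)$. Then $\chi$ is positive and nondecreasing. For $\tau_1<\tau<\tau_2$, (3) and (6) give
$$\chi(\tau_1)\le\liminf_{s\to0}\frac{\psi(\tau s)}{\rho(s)}\le\limsup_{s\to0}\frac{\psi(\tau s)}{\rho(s)}\le\chi(\tau_2).$$
Thus $\psi(\tau s)/\rho(s)\to\chi(\tau)$ at every continuity point of $\chi$. Every $\xi>0$ is a ratio of two such points, so $\lim_{s\to0}\psi(\xi s)/\psi(s)$ exists in $(0,\infty)$. As in the classical theory of regular variation, this limit is multiplicative and nondecreasing in $\xi$. It therefore equals $\xi^\gamma$, where $\gamma\ge0$ depends only on $\psi$.

It follows that $\chi(\tau)=C\tau^\gamma$ at continuity points. The monotonicity noted after (6) then gives $h_Q(u,b)=Ch_P(u,b)^\gamma$ for all $(u,b)$. Letting $u$ and $b$ decrease to $-\infty$ gives $C=1$.

*Step 4: the exponent is one.* The function $\eta(p)=1-g'(1-p)/g'(1)$ is an increasing homeomorphism of $[0,1]$, and $\Pr(W_R(t_0)\ge b)=\eta(R(X(t_0)\ge b))$. Letting only $u$ decrease to $-\infty$, we obtain
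$$\eta(Q(X(t_0)\ge b))=\eta(P(X(t_0)\ge b))^\gamma.$$
In particular, the marginal of $Q$ at $t_0$ is continuous. Changing the sign of all curves preserves the hypotheses and $\Gamma$, and hence $\gamma$. Therefore
$$\eta(Q(X(t_0)\le b))=\eta(P(X(t_0)\le b))^\gamma.$$
Take for $b$ a median of $X(t_0)$ under $P$. The two $Q$-probabilities are then equal and add up to one. Hence $\eta(1/2)=\eta(1/2)^\gamma$, and $\gamma=1$.

Thus $h_P=h_Q$, so $W_P$ and $W_Q$ have the same distribution. Since $\Pr(W_R\le v)=g'(R(X\le v))/g'(1)$ and $g'$ is strictly increasing, $P=Q$.

*Case (iii).* We show that $\psi$ and its inverse are both convex. The argument uses the fact that a maximum of smooth curves has no concave corner.

Suppose that $\psi$ is not convex. Then it exceeds one of its chords, and so it also exceeds a slightly concave parabola through the endpoints of that chord. Since $\psi$ is upper semicontinuous, the excess attains its maximum at an interior point $s_0$. We obtain a quadratic $\omega$ with
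$$\omega''<0,\qquad\omega(s_0)=\psi(s_0),\qquad\psi\le\omega\ \text{ near }s_0.\tag{7}$$

Choose $x$ with $S_J(x,P)>s_0$, and $t_0\in(0,1)$ at which $(X(t_0),X'(t_0))$ has a density under $P$. Since the marginals are continuous, there are $a'<x(t_0)<\beta$ with
$$T_P(G(x)\cup\{(t_0,a')\})<s_0<T_P(G(x)\cup\{(t_0,\beta)\}).\tag{8}$$
By full support, $A=\{X>x,\ X(t_0)<\beta\}$ has positive probability. On $A$, the conditional distribution of $X'(t_0)$ given $X(t_0)$ is nondegenerate. Hence there are rationals $v<w$ and $\sigma>0$, and a neighborhood $V$ of $t_0$, with the following property. For
$$A_-=A\cap\{X'>w+\sigma\text{ on }V\},\qquad A_+=A\cap\{X'<v-\sigma\text{ on }V\},$$
the densities $f_{A_-}$ and $f_{A_+}$, defined as in Lemma 2, are both positive on a set of positive measure. Fix a common Lebesgue point $b\in(x(t_0),\beta)$ in that set.

For small $\delta>0$, consider curves with $X(t_0)\in[b,b+\sigma\delta]$. Those in $A_-$ satisfy $X(t_0-\delta)<b-w\delta$, and those in $A_+$ satisfy $X(t_0+\delta)<b+v\delta$. Each group has probability at least a positive constant times $\delta$. Pair such a curve with one lying below $\min(x,a')$, an event of fixed positive probability. Write $K_a=G(x)\cup\{(t_0,a),(t_0,b)\}$. The term $j=2$ shows that, for a constant $\zeta>0$, $e=\zeta\delta$ and all $a\in[a',x(t_0)]$,
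$$M_P\{K_a\subset B,\ U(t_0-\delta)<b-w\delta\}\ge e,\qquad M_P\{K_a\subset B,\ U(t_0+\delta)<b+v\delta\}\ge e.$$

By (8) and continuity, for small $\delta$ we can choose $a$ in this interval with $T_P(K_a)=s_0+e$. Again by continuity, choose $y_-\le b-w\delta$ and $y_+\le b+v\delta$, with $y_\pm\ge x(t_0\pm\delta)$, such that the events
$$F_\pm=\{K_a\subset B,\ U(t_0\pm\delta)<y_\pm\}$$
both have $M_P$-mass $e-e^3$.

On $F_-\cap F_+$, the curve that is highest at $t_0$ satisfies
$$X(t_0-\delta)-2X(t_0)+X(t_0+\delta)<-(w-v)\delta.$$
By the moment assumption,
$$M_P(F_-\cap F_+)\le g'(1)P\big(\|X''\|_\infty>(w-v)/\delta\big)=o(e^2).$$
With $z_\pm=(t_0\pm\delta,y_\pm)$, we thus have
$$T_P(K_a\cup\{z_\pm\})=s_0+e^3,\qquad T_P(K_a\cup\{z_-,z_+\})=s_0-e+o(e^2).$$
Now (3), inclusion-exclusion for $M_Q$ and (7) give
$$\begin{aligned}2\psi(s_0)&\le T_Q(K_a\cup\{z_-\})+T_Q(K_a\cup\{z_+\})\\&\le T_Q(K_a)+T_Q(K_a\cup\{z_-,z_+\})\\&\le\omega(s_0+e)+\omega(s_0-e+o(e^2))=2\psi(s_0)+\omega''e^2+o(e^2).\end{aligned}$$
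This is impossible for small $e$. Hence $\psi$ is convex, and therefore continuous.

The sets $G(x)\cup\{(t_0,a)\}$ realize every value of $T_P$ in $(0,s_P)$. So the part of $\Gamma$ above this interval is exactly the graph of $\psi$. For these sets, $T_P$ and $T_Q$ are positive by full support and tend to zero as $a\to-\infty$. Thus $\psi>0$ and $\psi(0+)=0$. By convexity, $\psi$ is strictly increasing, and so it takes its values in $(0,s_Q)$.

Interchanging $P$ and $Q$ shows that $\psi$ is a bijection onto $(0,s_Q)$ with a convex inverse. Hence $\psi(s)=\alpha s$ with $\alpha=s_Q/s_P$. Both depths are positive, and one equals its supremum exactly where the other does. Therefore $S_J(\cdot,Q)=\alpha S_J(\cdot,P)$, and Lemmas 1 and 2 give $P=Q$. ∎

**Proof of Theorem 2:** By Lemma 1, $M_P=M_Q$ on $\mathcal O$. Part *(iii)* then follows from Lemma 2.

*(i)* The equality says that $P\otimes P=Q\otimes Q$ on $\{(x,y):x<y\}$. Let $p$ and $q$ be densities with respect to $\mu=P+Q$. Then $p(x)p(y)=q(x)q(y)$ for $\mu\otimes\mu$-almost every pair with $x<y$. By Fubini's theorem and the hypothesis, for $P$-almost every $y$ there are $x<y<z$ at which $p$ is positive and all three pairwise identities hold. These identities imply $p(y)^2=q(y)^2$. So $Q\ge P$ as measures, and $Q=P$.

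*(ii)* For every $c$, two curves from $P$ satisfy $X_1<X_2<-c$ with positive probability. Hence $M_Q\{U<-c\}>0$, and $Q(X<-c)>0$. Similarly $Q(X>c)>0$. Thus $S_2(\cdot,Q)$, like $S_2(\cdot,P)$, is positive everywhere, and Theorem 1 applies. ∎

**Proof of Theorem 3:** The first step is a Young measure construction (Young, 1969). Let $w=\sum_i\alpha_i\mathbf 1_{I_i\times H_i}$ be a finite sum, with $\alpha_i\ge0$ and bounded intervals $I_i\subset I$, $H_i\subset\mathbb R$. Put $w(B)=\iint_Bw$.

Suppose that $\sum_i\alpha_i|H_i|\le1$. Divide $I$ into $n$ equal cells. In each cell contained in $I_i$, let $x_n$ run linearly through $H_i$ during a fraction $(1-1/n)\alpha_i|H_i|$ of the cell. Use a fraction $1/n$ of each cell for continuous connections, and put $x_n=n$ during the remaining time. By uniform continuity of $L$ and $U$,
$$\lambda\{t:(t,x_n(t))\in B\}\to w(B)\quad\text{for every band }B.$$

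Write $\varphi(r)=\sum_{k\ge1}\varphi_kr^k$, where every $\varphi_k>0$. For any $w$ as above, define the entire function
$$F_R(s,w)=\sum_{k\ge1}\varphi_km_k^R(w)s^k,\qquad m_k^R(w)=\int w(B)^k\,dM_R(B).$$
Apply the construction to $sw$. For small $s\ge0$, it shows that $(F_P(s,w),F_Q(s,w))$ belongs to the closure $\Gamma'$ of the set of pairs $(ES_J(x,P),ES_J(x,Q))$.

Call $z\in(0,1)\times\mathbb R$ *good* if the bands having $z$ on their boundary form an $(M_P+M_Q)$-null set. By Fubini's theorem, almost every $z$ is good. Let $w_{z,\varepsilon}$ be the uniform probability density on the square of side $\varepsilon$ centered at $z$. For good $z$,
$$w_{z,\varepsilon}(B)\to\mathbf 1\{z\in B\}\quad\text{boundedly, for }(M_P+M_Q)\text{-almost every }B.\tag{9}$$

Since $M_P$-almost every band has nonempty interior, there is a good $z_0$ with $M_P\{z_0\in B\}>0$. There is also $w_0$ with $m_1^P(w_0)>0$. Inverting $F_P(\cdot,w_0)$ near zero gives an analytic function $\Psi$, with $\Psi(0)=0$ and $F_Q(s,w_0)=\Psi(F_P(s,w_0))$. Thus $\Gamma'$ contains the graph of $\Psi$ over some interval $[0,r_0)$. By concordance and continuity of $\Psi$, it contains no other point over that interval. Hence, for every $w$,
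$$F_Q(s,w)=\Psi(F_P(s,w))\quad\text{for small }s\ge0.\tag{10}$$

Suppose that $\Psi(r)=\alpha r+\beta r^k+O(r^{k+1})$ with $k\ge2$ and $\beta\ne0$. The coefficients of $s$ and $s^k$ in (10) give
$$m_1^Q(w)=\alpha m_1^P(w),\qquad\varphi_k\big(m_k^Q(w)-\alpha m_k^P(w)\big)=\beta\big(\varphi_1m_1^P(w)\big)^k.$$
Take $w=w_{z_0,\varepsilon}$ and let $\varepsilon\to0$. By (9), both $m_1^R(w)$ and $m_k^R(w)$ tend to $M_R\{z_0\in B\}$. The left side of the second equation tends to zero and its right side does not. This contradiction shows that $\Psi(r)=\alpha r$.

Consequently $m_k^Q(w)=\alpha m_k^P(w)$ for all $k$ and $w$. Polarization and (9) give
$$M_Q\{z_1,\dots,z_k\in B\}=\alpha M_P\{z_1,\dots,z_k\in B\}$$
for all good $z_1,\dots,z_k$. Let $Z$ be a countable dense set of good points, and let $\mathcal A=\{B:B\cap Z\ne\emptyset\}$. By the $\pi$-system argument, $M_Q$ and $\alpha M_P$ agree on the events in $\mathcal A$ that are measurable with respect to $(\mathbf 1\{z\in B\})_{z\in Z}$.

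One such event is that the times of the points of $B\cap Z$ are dense in $I$. It has full $M_P$-measure, because $L(t)<U(t)$ at all rational $t$ almost everywhere. It therefore also has full $M_Q$-measure within $\mathcal A$. On this event, if no point of $Z$ lies on the boundary of $B$,
$$U(t)=\lim_{\delta\downarrow0}\ \sup\{y:(t',y)\in B\cap Z,\ |t'-t|<\delta\},$$
and similarly for $L$. Hence the restriction of $M_Q$ to $\mathcal A$ equals $\alpha M_P$ as a Borel measure.

Up to a null set, $\mathcal A$ consists of the bands that are not a single graph. Suppose that $Q$ has an atom $f$. Since $Q$ is not a point mass, $X_1=f\ne X_2$ has positive probability. Then $f(0)$ is an atom of $L(0)$ or $U(0)$ under $M_Q$ restricted to $\mathcal A$, which is impossible under $\alpha M_P$. So $Q$ has no atoms, $\mathcal A$ has full $M_Q$-measure, and $M_Q=\alpha M_P$.

Both $M_P$ and $M_Q$ have mass $J-1$, so $\alpha=1$. Finally, $M_R\{U\le v\}=g(R(X\le v))$ gives $P=Q$. ∎

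**Proof of Proposition 2:** We have
$$\lambda\{t:(t,x(t))\in B\}^k=\int_{I^k}\prod_{i=1}^k\mathbf 1\{L(t_i)\le x(t_i)\le U(t_i)\}\,dt_1\cdots dt_k.$$
For fixed times, as $x$ varies, the integrands are indicators of orthants in the $2k$ variables $L(t_i),-U(t_i)$. They form a class of VC dimension at most $2k$.

For a class of VC dimension $V$, the expected uniform error of an average of $N$ independent observations is at most $C\sqrt{V/N}$ (Vershynin, 2018, Section 8.3). A U-statistic of order $j$ is an average of such averages, with $N=\lfloor n/j\rfloor$ (Hoeffding, 1963). Moving the supremum inside the integrals and sums therefore bounds the error by $C_Jn^{-1/2}\sum_k\varphi_k\sqrt k$. Since $\sum_k\varphi_k=1$,
$$\sum_k\varphi_k\sqrt k\le\sqrt{\varphi'(1)}\le\sqrt{1+\theta}.$$

Suppose that the marginals are continuous. For fixed $x$, we have $x(t)\notin\{L(t),U(t)\}$ for $\lambda\otimes M_P$-almost every $(t,B)$. Continuity follows by dominated convergence. Moreover, $P$-almost every $x$ satisfies $0<P(X(t)\le x(t))<1$ for almost every $t$. Its expected time in the band of two curves is then positive, and so is its depth. ∎

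**Proof of Theorem 4:** *(i)* The $2k$ block rankings are independent and identically distributed. For an ordered pair of reference curves, let $p$ and $p'$ be the probabilities of the two strict orders. Since $p+p'\le1$, this pair causes rejection with probability $(pp')^k\le4^{-k}$. There are fewer than $r^2$ pairs.

*(ii)* By Theorem 3, some pair of curves is ranked in strictly opposite orders by $P$ and $Q$. Both depths are continuous, so the pair can be chosen from the dense sequence. It is among the first $r$ curves once $r$ is large. The sample depth of a fixed curve is a sum of bounded U-statistics and has variance $O(1/m)$. By Chebyshev's inequality, the probability that some block fails to reproduce its population order for this pair is $O(k/m)\to0$. ∎
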